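# Decision Markets Without Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

A principal has to choose an action, and the relevant evidence is scattered among several experts in a way unknown to her. She will see the outcome of the chosen action only, and she will not take inferior actions at random to test advice. Paying the experts in shares of her project makes honesty one equilibrium among many. We ask what she can obtain in *every* equilibrium. We give one deterministic mechanism with bounded, nonnegative payments such that, for every full-support prior and almost all payoffs, every equilibrium selects the best action given the pooled evidence. Every $\eta$-equilibrium has regret $O(\eta)$. We then show that shares are unavoidable in any bounded mechanism that is able to follow a lone informed expert. If such a mechanism is self-financed, every action arises in approximate equilibrium, even one that everybody knows to be the worst. Incentives of fixed strength require a subsidy linear in the number of experts. Finally, allowing arbitrary side information, we determine for every information structure exactly which outcomes no such mechanism can exclude. They are the mixtures of *deadlocks*, in which the experts agree on the best action and on its value. Our mechanism excludes all other outcomes.

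## 1 Introduction

A company must decide which product to launch. An engineer knows something about costs, a salesman about demand, and a lawyer about regulation. The right choice may depend on all three pieces of evidence together, and the company does not know who knows what. It can tie the advisers' pay to its eventual profit. But it will never see how the other products would have done, and it will not launch a worse product just to check a forecast. Can it make sure that the advisers pool what they know? What does this cost? When is it impossible?

For pure prediction, such questions have good answers. Market scoring rules serve any number of traders on a fixed subsidy (Hanson, 2003), and wagering mechanisms need no subsidy (Lambert et al., 2008). Ostrovsky (2012) identifies the securities for which every equilibrium aggregates information.

Decision markets (Hanson, 1999) are meant to do the same for decisions, but their incentives break when the principal simply takes the action that looks best (Othman and Sandholm, 2010). Chen et al. (2014) repair the incentives by randomizing over all actions. Hudson (2025) avoids randomization for experts with identical beliefs. Oesterheld and Conitzer (2021) characterize the *decision scoring rules* under which an expert honestly recommends an action: they give or sell him shares. They also use these rules to build a mechanism for privately informed experts in which honesty is an equilibrium. Other equilibria of that mechanism can be arbitrarily bad. With three or more experts, for instance, all may vote for the worst action.

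**Contributions** We study all equilibria of mechanisms that are fixed before the information structure is known. After the setup (Section 2), we define the *share mechanism* (Section 3) and prove three main results.

1. *Experiments are almost never needed.* For almost every information structure, every equilibrium of the share mechanism reveals all evidence and selects the best action. No independence or monotonicity assumption is made (Section 4).
2. *Shares are always needed.* The single-expert characterization of Oesterheld and Conitzer reappears inside every bounded mechanism that can follow a lone informed expert. Hence self-financing destroys all incentives, and the necessary subsidy is linear in the number of experts (Section 5).
3. *The share mechanism is optimal for every information structure at once.* When experts may have arbitrary side information, we describe its equilibrium outcomes exactly. Each of them is a limit of approximate equilibrium outcomes of every other such mechanism (Section 6).

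Section 7 discusses related work. Proofs are in the appendices.

## 2 Setup

A principal (she) chooses from a finite set $A$ of actions, with $|A|\ge2$. An outcome $\omega$ in a finite set $\Omega$ results. Her utility $u\colon\Omega\to[0,1]$ is normalized to have minimum 0 and maximum 1. There are $n\ge2$ risk-neutral experts (he), who care only about their payments.

An *information structure* $I=(H,Q,P)$ consists of a finite set $H=\prod_iH_i$ of evidence profiles, a common prior $Q\in\Delta(H)$, and outcome distributions $P(\cdot\mid e,a)$. Expert $i$ observes $e_i$, and each value of $e_i$ has positive probability. Write
$$u_a(e)=\sum_\omega P(\omega\mid e,a)\,u(\omega),\qquad \mathrm{OPT}=\mathbb E\big[\max_a u_a(e)\big].$$
The experts know $I$. The principal does not.

A *mechanism* $\Gamma$ consists of measurable report spaces $M_i$, a measurable decision rule $\phi\colon\prod_iM_i\to\Delta(A)$, and measurable payments $s_i(m,a,\omega)$. None of these depends on $I$. Throughout, **payments are bounded**: $|s_i|\le L$ for some $L$, which may depend on the mechanism. A report may be a complete trading plan, so dynamic markets are included.

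A strategy gives a distribution $\sigma_i(\cdot\mid e_i)$ over reports for each $e_i$. A strategy profile is an *$\eta$-equilibrium* if no expert, whatever his evidence, can raise his conditional expected payment by more than $\eta$. An *equilibrium* is a 0-equilibrium. The *regret* of a profile is $\mathrm{OPT}-\mathbb E[u(\omega)]$.

Our negative results need to express that the mechanism does not force experiments. A weak requirement suffices.

**Definition 1.** In a *lone-insider structure*, each $H_i$ contains a symbol $\bot$ ("no news"), and with probability one at most one expert, the *insider*, has $e_i\ne\bot$. A mechanism is *responsive* if, for every lone-insider structure and every $\varepsilon>0$, it has some $\varepsilon$-equilibrium with regret at most $\varepsilon$.

Responsiveness asks for one good equilibrium in settings where at most one expert has news. It permits randomization off the equilibrium path.

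Oesterheld and Conitzer aim at mechanisms that have a zero-regret equilibrium in every structure with a full-support prior. Every such mechanism with bounded payments is responsive. To see this, mix a lone-insider prior with a small multiple of the uniform distribution. All conditional expected payments then change uniformly little.

## 3 The share mechanism

For $v,y\in[0,1]$, let $F(y)=y+y^2$ and
$$S(v,y)=y+2vy-v^2=F(y)-(y-v)^2\in[-1,2].$$
This is a decision scoring rule in the sense of Oesterheld and Conitzer. Its holder gets one share for free and buys further shares along a rising price schedule until the price reaches $v$.

We let each expert say how the action and the price should depend on the other experts' *entire reports*. The most detailed proposal is carried out.

**Definition 2.** Fix a budget $B>0$ and let $\beta=B/(3n)$. In the *share mechanism* $\Gamma^*$, a report consists of a label $\ell\in\mathbb N$, a resolution $k\in\mathbb N$, and a table
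$$g\colon(\{0,1\}^k)^n\to A\times[0,1].$$
Each report is written as an infinite binary string: first $1^\ell0$, then $1^k0$, then the actions in the table, and then the interleaved binary digits of its numbers.

The principal selects the report of highest resolution $k$, breaking ties by index. She applies its table to the first $k$ bits of the $n$ strings and obtains a pair $(a(m),v(m))$. She takes action $a(m)$ and pays every expert $\beta\big(1+S(v(m),u(\omega))\big)$.

The mechanism is deterministic. Payments are nonnegative and total at most $B$.

**Proposition 3.1.** *In every information structure, $\Gamma^*$ has a pure equilibrium with zero regret. No strategy profile gives any expert a higher expected payment. In particular, $\Gamma^*$ is responsive.*

To analyze the other equilibria, imagine that expert $i$ could read all reports before the decision. He would value the chosen action and his favorite action at
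$$y_i=\mathbb E[u_{a(m)}(e)\mid e_i,m]\qquad\text{and}\qquad y_i^*=\max_b\mathbb E[u_b(e)\mid e_i,m].$$

**Lemma 3.2.** *In every $\eta$-equilibrium of $\Gamma^*$, for all $i$ and $e_i$,*
$$\mathbb E\big[(y_i^*-y_i)+(y_i-v(m))^2\,\big|\,e_i\big]\le\eta/\beta.$$

So in equilibrium nobody disputes the action or the price. Averaging over $e_i$ shows that the action is also optimal given the reports alone. The principal is therefore happy to take it.

The contest for the highest resolution resembles the integer games of implementation theory (Maskin, 1999; for criticism see Jackson, 1992). Here, however, it cannot produce endless profitable outbidding. All experts receive the same bounded payment, so any sequence of unilateral changes that each gain more than a fixed $\eta>0$ is finite. If continued as long as possible, it ends in an $\eta$-equilibrium.

## 4 Generically, every equilibrium is optimal

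**Theorem 4.1.** *Fix $H$ and a full-support prior $Q$. For all payoff arrays $(u_a(e))\in[0,1]^{A\times H}$ outside a Lebesgue-null set, there is a constant $C$ with the following property. For every $\eta\ge0$ and every pure or mixed $\eta$-equilibrium of $\Gamma^*$:*

1. *there are functions $\hat e_i$ with $\Pr[\hat e_i(m_i)\ne e_i]\le C\eta$;*
2. *the regret is at most $C\eta$.*

*In particular, every equilibrium reveals all evidence and selects the best action.*

The constant depends on the structure and on $B$.

Here is the intuition. If two of an expert's evidence values can lead to the same report, they must give him the same valuation of the shares. With mixed strategies this can happen at one profile of reports, because the mixing probabilities supply exactly as many unknowns as there are equations. But experts report independently, so the equations must hold at every combination of their reports. We show that this overdetermines the system.

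If only exact equilibria matter, a simpler mechanism will do. In the *manager mechanism*, each expert $i<n$ reports one number $v_i\in[0,1]$ and is paid $\beta(1+S(v_i,u(\omega)))$. That is, he only chooses how many shares to buy. Expert $n$, the manager, reports a finitely supported forecast $\hat R$ of $\mathbf v=(v_1,\dots,v_{n-1})$, together with an action for each support point. The principal takes the action at the support point nearest to $\mathbf v$, breaking ties lexicographically. The manager receives a share and a Brier score:
$$\beta\Big(1+u(\omega)+2\hat R(\mathbf v)-\sum_{\mathbf x}\hat R(\mathbf x)^2\Big).$$

**Proposition 4.2.** *For every full-support prior and almost every payoff array, the manager mechanism has an equilibrium, and all its equilibria have zero regret.*

## 5 Every responsive mechanism gives shares

We now turn to arbitrary mechanisms. A *belief* is a vector $p=(p_a)_{a\in A}\in\Delta(\Omega)^A$. Its *value* is $V(p)=\max_a u\cdot p_a$.

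A *silent profile* $\tau\in\prod_i\Delta(M_i)$ is a strategy profile that ignores all evidence. Against it, the payment that expert $i$ expects from report $m_i$ depends only on his belief:
$$U_i(m_i,\tau_{-i};p)=\mathbb E_{m_{-i}\sim\tau_{-i}}\sum_a\phi(a\mid m)\sum_\omega p_a(\omega)\,s_i(m,a,\omega).$$
We write $U_i(\tau;p)$ for the average over $m_i\sim\tau_i$.

**Theorem 5.1.** *Let $\Gamma$ be responsive. Let $p^0$ be a belief of value $v^0$, and let $a^0$ be optimal under $p^0$. Then there are silent profiles $\tau^t$, vectors $z_i\in\mathbb R^\Omega$, and convex, nondecreasing, $2L$-Lipschitz functions $F_i\colon[0,1]\to\mathbb R$ such that the following hold as $t\to\infty$.*

*(a) Under $\tau^t$, the probability of $a^0$ tends to 1, and $\mathbb E_{m\sim\tau^t}[s_i(m,a^0,\omega)]\to z_i(\omega)$ for each $\omega$.*

*(b) Uniformly in $p$,*
$$U_i(\tau^t;p)\to z_i\cdot p_{a^0}\qquad\text{and}\qquad\sup_{m_i}U_i(m_i,\tau^t_{-i};p)\to F_i(V(p)).$$

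*(c) $z_i\cdot p^0_{a^0}=F_i(v^0)$.*

*(d) If $p^0_{a^0}$ has full support, then $z_i(\omega)=F_i(v^0)+r_i\,(u(\omega)-v^0)$ for some $r_i\ge0$.*

Thus any responsive mechanism can settle into a position in which all experts at once face proper decision scoring rules. Each holds $r_i\ge0$ shares. The most he can earn depends on his belief only through the value of the best action.

Somebody has to supply these shares. Say that $\Gamma$ has *subsidy* $B$ if $\sum_is_i\le B$ always holds and each expert has a report that guarantees him a nonnegative payment. Call $\Gamma$ *self-financed* if it has subsidy 0 or if $\sum_is_i$ is identically zero.

**Theorem 5.2.** *Let $\Gamma$ be responsive and self-financed. For every action $a$ and every $\eta>0$, there is a silent profile that selects $a$ with probability at least $1-\eta$ and is an $\eta$-equilibrium in every information structure.*

This includes structures in which it is common knowledge that $a$ is disastrous. Raising the bound $L$ on the stakes does not help. A positive subsidy does help, but only in proportion to $B/n$.

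**Theorem 5.3.** *Let $\Gamma$ be responsive with subsidy $B$, and let $\eta>2B/n$. Then there is a lone-insider structure, with an insider present with probability $1/2$, and an $\eta$-equilibrium in which the regret conditional on any insider's evidence is at least $1/5$.*

*Under $\Gamma^*$ with budget $B$, the regret conditional on an insider's evidence is at most $3n\eta/B$, for every $\eta\ge0$, every lone-insider structure and every $\eta$-equilibrium.*

If experts ignore gains below $\eta$, then keeping this conditional regret below $1/5$ takes a subsidy of order exactly $n\eta$. A responsive decision market therefore cannot be open to all comers on a fixed budget in the way a prediction market can.

## 6 Characterization of the unavoidable outcomes

Theorem 4.1 leaves two gaps. Some natural structures are not generic, such as those with a status quo of known value. And experts may have talked to each other, or seen leaks, before they report. We treat both issues together.

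### 6.1 Deadlocks

An *extension* of $I$ is an information structure in which expert $i$ observes $e_i$ and an additional signal. These signals may be correlated with $e$ and with each other in any way. The distribution of $e$ is still $Q$, and outcomes still follow $P(\cdot\mid e,a)$.

Let $\mathrm{Out}(\Gamma,I)\subseteq\Delta(H\times A)$ be the set of limits of the joint distribution of evidence and action along sequences of $\eta_t$-equilibria with $\eta_t\to0$. Each member of the sequence may be played in a different extension of $I$.

**Definition 3.** A distribution $q\in\Delta(H)$ is a *deadlock at $(a,v)$* if, for all $i$, all $e_i$ with $q(e_i)>0$, and all $b\in A$,
$$\mathbb E_q[u_a(e)\mid e_i]=v\ge\mathbb E_q[u_b(e)\mid e_i].$$
Let $\mathcal D(I)$ be the set of distributions on $H\times A$ that have marginal $Q$ and are convex combinations of products $q\otimes\delta_a$, where $q$ is a deadlock at $(a,v)$ for some $v$.

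In a deadlock, the experts may disagree widely about the actions not taken. Pooling their evidence might show one of those actions to be much better.

**Theorem 6.1.** *For every information structure $I$ and every responsive mechanism $\Gamma$,*
$$\mathrm{Out}(\Gamma^*,I)=\mathcal D(I)\subseteq\mathrm{Out}(\Gamma,I).$$
*For the inclusion, public additional signals suffice. If $Q$ is itself a deadlock at $(a,v)$, none are needed to obtain $Q\otimes\delta_a$.*

The *guarantee* of a mechanism on $I$ is the lowest expected utility over $\mathrm{Out}(\Gamma,I)$.

**Corollary 6.2.** *The highest guarantee of any responsive mechanism on $I$ is*
$$\min\Big\{\sum_j\theta_jv_j\ :\ Q=\sum_j\theta_jq_j,\ \ \theta_j\ge0,\ \ q_j\text{ a deadlock at some }(a_j,v_j)\Big\},$$
*and $\Gamma^*$ attains it. It equals $\mathrm{OPT}$ if and only if, for every deadlock $q$ at $(a,v)$ with $\operatorname{supp}q\subseteq\operatorname{supp}Q$, the action $a$ is optimal throughout $\operatorname{supp}q$.*

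Generic structures can also have inefficient deadlocks $q\neq Q$. Side information can put the experts into one. Theorem 4.1 shows that their own independent reports cannot.

### 6.2 Some conclusions about the value of experiments

**Example 1.** There are $K\ge4$ projects. One of them, chosen uniformly at random, yields utility 1, and the others yield 0. A status quo has expected utility $3/K$. The experts' signals are conditionally independent. Each names the good project with probability $2/K$, and otherwise names a uniformly random bad one.

Whatever his signal, each expert strictly prefers the status quo. So $Q$ is a deadlock of value $3/K$. Yet $\mathrm{OPT}\to1$ as $n\to\infty$, because a plurality of signals identifies the good project. For large $K$ and $n$, every responsive mechanism therefore has, for every $\eta>0$, an $\eta$-equilibrium with regret close to 1. Under the randomized scoring of Chen et al. (2014), by contrast, each expert strictly prefers to reveal his signal.

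Experiments are thus needed precisely to break inefficient deadlocks. They are also a substitute for subsidy: by Section 5, a principal who refuses to experiment has to give away equity. Two questions remain open. One is the exact best guarantee on non-generic structures without side information. The other is whether the guarantee of $\Gamma^*$ can be approached with short reports.

## 7 Related work

### 7.1 Oesterheld and Conitzer (2021)

The share mechanism modifies Example 5 of Oesterheld and Conitzer. In our version, recommendations and prices may depend on entire reports, and conflicts are settled by resolution instead of by vote. Reports that read other reports are familiar from program equilibrium (Tennenholtz, 2004).

Their Theorem 6.1 shows that, in a truthful equilibrium, an expert whose evidence can imply any belief faces a proper decision scoring rule. They deduce that he must not sell short. Our Theorem 5.1 adapts their comparison of equally good actions (their Lemma B.3). It needs only finite structures, allows randomization and action-dependent payments, and yields one profile that works for all experts simultaneously. This last feature lets us transplant the profile into other structures as a bad equilibrium. Oury and Tercieux (2012) likewise derive restrictions on a mechanism from the existence of good equilibria in nearby type spaces.

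### 7.2 Other ways of avoiding randomization

Hudson (2025) shows that zero-sum scoring selects the best action in every equilibrium when the experts have the same beliefs. Hudson, Sosis, and Petrov (2026) build on this under the same assumption. By Theorem 5.2, no bounded zero-sum mechanism can both provide this guarantee robustly to small optimization errors and follow a privately informed expert.

Wang and Pfeiffer (2023) score forecasts of observable proxies. York, Dahleh, and Parkes (2021) obtain strict incentives for honesty when uncertainty about the other reports leaves every decision possible.

### 7.3 Aggregation and subsidies

Agreement without aggregation is the subject of Geanakoplos and Polemarchakis (1982), DeMarzo and Skiadas (1998), and Ostrovsky (2012). Deadlocks adapt the priors that witness Ostrovsky's non-separability, with inequalities for the actions not taken. His converse concerns particular market rules, whereas ours covers all responsive mechanisms.

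The idea that valuations generically reveal evidence is due to Radner (1979), and Proposition 4.2 uses it directly. Theorem 4.1 must also exclude partial revelation by mixed strategies. Evaluating mechanisms against arbitrary side information follows Bergemann and Morris (2016) and Brooks and Du (2021). The formula in Corollary 6.2 splits the prior as in Kamenica and Gentzkow (2011).

Shi, Conitzer, and Guo (2009) prove a linear overpayment bound for forecasters who can themselves affect the outcome. Boutilier (2012) discusses linear subsidies for experts with a stake in the decision. In Theorem 5.3, the experts have no such stake and act only through their advice.

## A Proofs for Section 3

### A.1 Proof of Proposition 3.1

Number the elements of each $H_i$ from 1, and take $k>\max_i|H_i|$. Let $g$ map strings beginning with $1^{e_1}0,\dots,1^{e_n}0$ to an optimal action for $e$ and the number $\max_au_a(e)$. Let expert $i$ report $(e_i,k,g)$.

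The regret is zero, and the expected score given $e$ is $F(\max_au_a(e))$. Any pair $(b,v)$ has expected score $S(v,u_b(e))\le F(u_b(e))\le F(\max_au_a(e))$. So no profile pays more. ∎

### A.2 Proof of Lemma 3.2

Since $S$ is affine in its second argument, expert $i$'s expected score is
$$\mathbb E[F(y_i)-(y_i-v(m))^2\mid e_i].$$
Let $m^{\le k}$ denote the first $k$ bits of all $n$ reports, and put $y^k_b=\mathbb E[u_b(e)\mid e_i,m^{\le k}]$.

Consider the following deviation. The expert draws $m_i$ as before but withholds it. He instead submits a report of resolution $k$. Its table ignores his own string. It combines the other experts' bits with those of the withheld $m_i$, and returns a maximizer of $y^k_b$ together with $\max_by_b^k$. This deviation is a mixture of finitely many reports.

His table is used unless another report has resolution at least $k$, an event whose probability tends to 0. His expected score is therefore $\mathbb E[F(\max_by^k_b)\mid e_i]+o(1)$. The bits generate the $\sigma$-field of the reports, so martingale convergence gives $\max_by^k_b\to y^*_i$ almost surely. By bounded convergence and the equilibrium condition,
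$$\mathbb E\big[F(y_i^*)-F(y_i)+(y_i-v(m))^2\mid e_i\big]\le\eta/\beta.$$
The claim follows because $y_i^*\ge y_i$ and $F'\ge1$. ∎

## B Proofs for Section 4

### B.1 A genericity lemma

Fix a full-support $Q$. For $x\in\prod_i\Delta(H_i)$, define
$$W_i(e_i;x,a,v)=\sum_{e_{-i}}Q(e)\,(u_a(e)-v)\prod_{j\ne i}x_j(e_j).$$
This does not depend on $x_i$. Call $x$ *critical* if, for some $(a,v)\in A\times[0,1]$, we have $W_i(e_i;x,a,v)=0$ for all $i$ and all $e_i\in\operatorname{supp}x_i$.

**Lemma B.1.** *For almost every payoff array, $u_a(e)\neq u_a(e')$ whenever $e\ne e'$, and the following holds. Suppose that each of the sets $X_i\subseteq\Delta(H_i)$ has the uniform distribution in its convex hull, and that every $x\in\prod_iX_i$ is critical. Then each $X_i$ consists of point masses.*

*Proof.* We use two observations.

*Counting parameters.* Consider a linear system in $h$ unknowns. Suppose that its coefficients and right-hand sides are polynomials in a parameter $\xi$ from an open subset of $\mathbb R^d$, and that its coefficient matrix always has rank greater than $d$. Then the vectors that solve it for some $\xi$ form a null set. Indeed, finitely many open sets cover the parameter domain such that on each a fixed minor of order $d+1$ is nonzero. There, $d+1$ unknowns are smooth functions of $\xi$ and the other $h-d-1$ unknowns. So the solutions lie in a smooth image of an open subset of $\mathbb R^{h-1}$.

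*Computing ranks.* For sets $T_i\supseteq\operatorname{supp}x_i$, view
$$W_i(e_i;x,a,v)=0\qquad(i\le n,\ e_i\in T_i)\tag{1}$$
as a linear system in the payoffs. It involves only the $u_a(e)$ with $e\in\prod_iT_i$. After dividing the column of $e$ by $Q(e)$, its rows are the tensors $x_1\otimes\dots\otimes\delta_{e_i}\otimes\dots\otimes x_n$. Extend each $x_i$ to a basis of $\mathbb R^{T_i}$. The row space is then spanned by the product basis vectors that differ from $x_1\otimes\dots\otimes x_n$ in at most one factor. So (1) has rank $1+\sum_i(|T_i|-1)$.

Now discard the hyperplanes $u_a(e)=u_a(e')$. Suppose, after renumbering the experts, that $x_1\in X_1$ is not a point mass. If every other $X_j$ contained a point mass, criticality would give $u_a(e)=v=u_a(e')$ for two distinct profiles. Hence some other set, say $X_2$, contains no point mass. In particular, $|H_2|\ge2$.

Fix $x_j\in X_j$ for $j\ge3$. Put $T_j=\operatorname{supp}x_j$ for $j\neq 2$, and $D=\sum_{j\ne2}(|T_j|-1)\ge1$. Given these supports, $x_{-2}$ is described by $D$ parameters.

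*Case 1: $X_2$ is a singleton.* Its element is the uniform distribution. System (1) has rank $D+|H_2|$ and only the $D+1$ parameters $(x_{-2},v)$.

Otherwise choose distinct $x_2,x_2'\in X_2$, with supports $T_2,T_2'$. Let $(a,v)$ and $(a',v')$ witness that $(x_2,x_{-2})$ and $(x'_2,x_{-2})$ are critical.

*Case 2: $a\ne a'$, or $T_2\cap T_2'=\emptyset$.* The two systems involve disjoint sets of payoffs. Together they have rank $2D+|T_2|+|T_2'|$. The parameters $(x_{-2},x_2,x_2',v,v')$ number only $D+|T_2|+|T_2'|$.

*Case 3: $a=a'$ and $T_2\cap T_2'\ne\emptyset$.* Expert 2's equation at a common element gives $v=v'$. So his equations hold on all of $T_2''=T_2\cup T_2'$, and they do not involve $x_2$. The other experts' equations are linear in $x_2$, so they hold on the whole line through $x_2$ and $x'_2$. Follow this line to the relative boundary of $\Delta(T_2'')$, reaching a point $x_2''$ with $\operatorname{supp}x_2''\subsetneq T_2''$. System (1) holds at $(x_2'',x_{-2})$ with the sets $(T_2'',T_{-2})$. It has rank $D+|T_2''|$ and only $D+|\operatorname{supp}x''_2|$ parameters.

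In each case the rank exceeds the number of parameters. There are finitely many choices of experts, actions and supports, so the exceptional payoff arrays form a null set. ∎

### B.2 Proof of Theorem 4.1

Fix payoffs as in Lemma B.1.

*Step 1: likelihood vectors are nearly critical.* Given an $\eta$-equilibrium $\sigma$, let $\lambda_i=\sum_{e_i}\sigma_i(\cdot\mid e_i)$. Let $x_i(e_i)$ be the density of $\sigma_i(\cdot\mid e_i)$ with respect to $\lambda_i$. Thus $x_i\in\Delta(H_i)$ is a function of $m_i$. Let $\nu_i$ be the image of $\lambda_i$ under this function. It has total mass $|H_i|$, and
$$\int x_i(e_i)\,d\nu_i=1\quad\text{for all }e_i.\tag{2}$$
Put $Z_i=\sum_{e_{-i}}Q(e)\prod_{j\ne i}x_j(e_j)\in(0,1]$. The pair $(e_i,m)$ has density $x_i(e_i)Z_i$ with respect to counting measure times $\prod_j\lambda_j$. Moreover,
$$y_i-v(m)=W_i(e_i;x,a(m),v(m))/Z_i.$$
Define
$$\Phi(x)=\min_{(a,v)\in A\times[0,1]}\ \sum_i\sum_{e_i}x_i(e_i)\,W_i(e_i;x,a,v)^2.$$
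This function is continuous and nonnegative, and it vanishes exactly at the critical points. Since $Z_i\le1$, Lemma 3.2 gives
$$\int\Phi\,d(\nu_1\otimes\dots\otimes\nu_n)\le\sum_i\mathbb E[(y_i-v(m))^2]\le n\eta/\beta.\tag{3}$$

*Step 2: they approach point masses.* Take any sequence of $\eta_t$-equilibria with $\eta_t\to0$. Along a subsequence, each $\nu_i$ converges weakly to a measure with some compact support $X_i$. By (3), $\Phi$ vanishes on $\prod_iX_i$. By (2), the uniform distribution lies in the convex hull of $X_i$. Lemma B.1 and (2) then show that the limit puts mass 1 on each vertex of $\Delta(H_i)$.

Consequently, for every $\delta>0$ there is $\eta_0>0$ with the following property. In every $\eta$-equilibrium with $\eta\le\eta_0$, each $\nu_j$ puts mass at least $1/2$ within distance $\delta$ of each vertex. Otherwise a sequence of counterexamples would contradict the previous paragraph.

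*Step 3: the linear bound.* Fix a profile $e^*$. When $x_j=\delta_{e^*_j}$ for all $j\ne i$,
$$W_i(e_i;x,a,v)=Q(e_i,e^*_{-i})\,\big(u_a(e_i,e^*_{-i})-v\big).$$
For each $a$, the numbers $u_a(e)$ are distinct. By uniform continuity there are therefore $\gamma,\delta>0$ such that the following holds for every $i$. If each $x_j$ with $j\neq i$ is within $\delta$ of $\delta_{e_j^*}$, then for any $(a,v)$ at most one $e_i$ has $|W_i|<\gamma$. For such $x$,
$$\Phi(x)\ge\gamma^2\big(1-\max_{e_i}x_i(e_i)\big).$$

Take $\eta_0$ from Step 2 and let $\eta\le\eta_0$. Let $\hat e_i(m_i)$ maximize $x_i$. Then (3) gives
$$\Pr[\hat e_i\ne e_i]\le\int\big(1-\max_{e_i}x_i(e_i)\big)\,d\nu_i\le C_1\eta,\qquad C_1=\frac{2^{n-1}n}{\gamma^2\beta}.$$
An optimal action for $\hat e(m)$ is a function of $m$, and its expected utility is at least $\mathrm{OPT}-nC_1\eta$. So $\mathbb E[y_1^*]$ is at least this large. By Lemma 3.2,
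$$\mathbb E[u(\omega)]=\mathbb E[y_1]\ge\mathrm{OPT}-(nC_1+1/\beta)\,\eta.$$
Taking $C=\max\{nC_1+1/\beta,\ 1/\eta_0\}$ also covers $\eta>\eta_0$. ∎

### B.3 Proof of Proposition 4.2

After discarding finitely many hyperplanes, we may assume two things.

(i) No two actions have the same expected utility conditional on a nonempty subset of $H$.

(ii) For every $d\colon H\to A$ and every $i$, the numbers $\mathbb E[u_{d(e)}(e)\mid e_i]$, $e_i\in H_i$, are distinct.

*Existence.* Let $d$ be the optimal rule, and let $v_i=\mathbb E[u_{d(e)}(e)\mid e_i]$. By (ii), the manager can forecast $\mathbf v$ honestly and implement $d$. This maximizes both parts of his payment. Expert $i<n$ has expected score $F(v_i)$, which no report can exceed.

*The manager in an arbitrary equilibrium.* Fix $e_n$, and let $R$ be the conditional law of $\mathbf v$. The manager's expected Brier score is
$$\sum_{\mathbf x}R(\{\mathbf x\})^2-\sum_{\mathbf x}\big(\hat R(\mathbf x)-R(\{\mathbf x\})\big)^2.$$
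He can make the second sum arbitrarily small while choosing an action that is optimal given $(e_n,\mathbf v)$ with probability arbitrarily close to 1. This is clear if $R$ has finite support.

Otherwise, take disjoint compact sets $K_a$, of total probability greater than $1-\varepsilon$, such that $a$ is optimal on $K_a$. Give every atom of mass at least $\varepsilon$ its true mass; these atoms lie in $\bigcup_aK_a$. Spread the remaining mass evenly over very many points close to $\bigcup_aK_a$, so that the support contains a fine net of this union. Label each support point with the action of the nearby set. The sets are a positive distance apart, so the nearest-point rule then selects $a$ throughout $K_a$. The second sum is $O(\varepsilon)$.

A best response must attain both limits. Hence $R$ has finite support, $\hat R=R$, and the action is optimal given $(e_n,\mathbf v)$.

*The other experts.* All equilibrium values of $\mathbf v$ now lie in the finite support of the manager's forecast. So a small change in $v_i$ does not change the action. Expert $i$'s expected score is $F(y)-(y-v_i)^2$, where $y=\mathbb E[u(\omega)\mid e_i,v_i]$. Optimality therefore forces $v_i=y$, and he earns $F(v_i)$. Because $F$ is strictly increasing and he is indifferent among the reports he uses, $v_i$ is a function of $e_i$.

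By (i), the action is then a function $d(e)$. By (ii), $\mathbf v$ reveals $e_{-n}$. So the action is optimal given $e$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

*Constructing the profiles.* Let $O_a$ be the open set of beliefs under which $a$ is the unique optimal action. Its closure contains every belief under which $a$ is optimal: move $p_a$ slightly toward a best outcome and every other $p_b$ slightly toward a worst one. Let $p^1,p^2,\dots$ be a dense sequence in $\bigcup_aO_a$. Choose $\bar p^{\,t}\in O_{a^0}$ with $\bar p^{\,t}\to p^0$.

For $t\ge2$, define a lone-insider structure as follows. With probability $1-1/t$, nobody has news and outcomes follow $\bar p^{\,t}$. Otherwise a uniformly random expert observes a uniformly random $j\in\{1,\dots,t\}$, and outcomes follow $p^j$.

The support is finite, and the optimal action at each of its profiles is unique. Responsiveness with a small enough $\varepsilon$ therefore gives a $(1/t)$-equilibrium $\sigma^t$ that selects the optimal action with probability at least $1-1/t$ at each of these profiles. Set $\tau_i^t=\sigma_i^t(\cdot\mid\bot)$ and
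$$G_i^t(p)=\sup_{m_i}U_i(m_i,\tau_{-i}^t;p).$$

The functions $G_i^t$ are convex, bounded by $L$, and $L$-Lipschitz for the distance $\max_a\|p_a-p_a'\|_1$. By the Arzelà–Ascoli theorem, we may pass to a subsequence along which $G^t_i\to G_i$ uniformly and the expectations in (a) converge to vectors $z_i$. This proves (a) and the first limit in (b).

*Experts without news.* Such an expert assigns probability at least $1-1/t$ to nobody having news. So his expected payment from any report $m_i$ is within $2L/t$ of $U_i(m_i,\tau^t_{-i};\bar p^{\,t})$. Hence
$$0\le G^t_i(\bar p^{\,t})-U_i(\tau^t;\bar p^{\,t})\le(1+4L)/t,$$
and in the limit
$$G_i(p^0)=z_i\cdot p^0_{a^0}.\tag{4}$$

*Insiders.* Let $p^j\in O_a$ and $t\ge j$. An insider who observes $j$ knows that the others play $\tau^t_{-i}$. His strategy earns at least $G^t_i(p^j)-1/t$, and it induces $a$ with probability at least $1-1/t$. Evaluating the same strategy under another belief $p'$ gives
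$$G^t_i(p')\ge G^t_i(p^j)-L\|p_a'-p_a^j\|_1-(1+2L)/t.$$
Let $t\to\infty$, and then use density and continuity. We obtain:
$$\text{if }a\text{ is optimal under }p\text{ and }p_a'=p_a,\text{ then }G_i(p')\ge G_i(p).\tag{5}$$

*The shape of $G_i$.* For $\rho\in\Delta(\Omega)$, let $[\rho]$ be the belief that assigns $\rho$ to every action. All actions are optimal under it. If $a$ is optimal under $p$, then applying (5) in both directions gives $G_i(p)=G_i([p_a])$.

Now suppose $u\cdot\rho\ge u\cdot\rho'$. Let $p$ assign $\rho$ to one action and $\rho'$ to the others. Then
$$G_i([\rho])=G_i(p)\ge G_i([\rho']),$$
where the inequality is (5) applied to one of the other actions. Therefore $G_i=F_i\circ V$ for a nondecreasing $F_i$. Restricting $\rho$ to mixtures of a best and a worst outcome shows that $F_i$ is convex and $2L$-Lipschitz. This completes (b), and (4) gives (c).

*Shares.* Put $\rho^0=p^0_{a^0}$. If $u\cdot\rho\le v^0$, then (b) and (c) give
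$$z_i\cdot\rho\le F_i(u\cdot\rho)\le F_i(v^0)=z_i\cdot\rho^0.$$
If $\rho^0$ has full support, it follows that $z_i\cdot d\le0$ for every $d\in\mathbb R^\Omega$ with $\sum_\omega d(\omega)=0$ and $u\cdot d\le0$. By Farkas' lemma, $z_i$ equals $r_iu$ plus a constant, with $r_i\ge0$. The constant is determined by (c). ∎

### C.2 Proofs of Theorems 5.2 and 5.3

Let $\Gamma$ have subsidy $B$ or be zero-sum; in the latter case put $B=0$. Fix an action $a^0$, a number $w\in(0,1)$, and a full-support $\rho$ with $u\cdot\rho=w$. Apply Theorem 5.1 to $p^0=[\rho]$.

We have $\sum_iF_i(w)\ge0$. If every expert can guarantee a nonnegative payment, this follows from (b). If the mechanism is zero-sum, it follows from (a) and (c). At a best outcome, (a) and (d) give $\sum_iF_i(w)+(1-w)\sum_ir_i\le B$. Hence
$$\sum_ir_i\le B/(1-w).\tag{6}$$
By (b) and (d), the gain available against $\tau^t$ to an expert with belief $p$ converges, uniformly in $p$, to
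$$F_i(V(p))-F_i(w)+r_i\,(w-u\cdot p_{a^0}).\tag{7}$$

*Theorem 5.2.* Take $a^0=a$. Since $B=0$ and $r_i\ge0$, (6) forces all $r_i$ to vanish. So (7) is at most $2L(1-w)$ for every belief. Choose $w$ close to 1 and then $t$ large. ∎

*Theorem 5.3.* Take $w=1/2$, so that $\sum_ir_i\le2B$. Let $N$ consist of the $k=\lceil n/2\rceil$ experts with the smallest $r_i$. Each of them has $r_i\le4B/n$.

Let every action other than $a^0$ have expected utility $1/4$. With probability $1/2$, a uniformly random member of $N$ learns that $a^0$ has utility 0. Otherwise nobody has news, and $a^0$ has expected utility $1-1/(2k)$. There are three kinds of belief:

| Expert | Expected utility of $a^0$ | Upper bound on (7) |
|---|---|---|
| insider | $0$ | $r_i/2\le2B/n$ |
| in $N$, no news | $1/2$ | $0$ |
| outside $N$ | $1/2-1/(4k)$ | $r_i/(4k)\le B/n$ |

The bounds use that $V(p)\le1/2$ in all three cases and that $F_i$ is nondecreasing. So $\tau^t$ is an $\eta$-equilibrium for large $t$. The regret conditional on an insider's evidence tends to $1/4$.

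For the second claim, note that an insider knows $e$, so that $y_i^*=\max_au_a(e)$. Lemma 3.2 bounds his conditional regret by $\eta/\beta=3n\eta/B$. ∎

## D Proofs for Section 6

### D.1 Proof of Theorem 6.1

*Every responsive mechanism has all outcomes in $\mathcal D(I)$.* First let the evidence be drawn from a deadlock $q$ at $(a,v)$. Let $p^0$ be the belief before any evidence is seen, and let $p^{e_i}$ be the belief given $e_i$. Under each $p^{e_i}$, the action $a$ is optimal and has value $v$. By averaging, the same is true under $p^0$.

Apply Theorem 5.1 to $p^0$ and $a$. The gain available to expert $i$ with evidence $e_i$ tends to
$$F_i(v)-z_i\cdot p_a^{e_i}\ge0.$$
The $q$-average of these numbers is $F_i(v)-z_i\cdot p^0_a$, which is zero by (c). So each of them is zero. Thus $\tau^t$ is an $\eta_t$-equilibrium with $\eta_t\to0$, and its outcome tends to $q\otimes\delta_a$.

Now take $\sum_j\theta_j\,q_j\otimes\delta_{a_j}\in\mathcal D(I)$. Draw a public signal $j$ with probability $\theta_j$, and then draw $e$ from $q_j$. This is an extension of $I$. After signal $j$, let the experts play the profiles just constructed for $q_j$. This proves $\mathcal D(I)\subseteq\mathrm{Out}(\Gamma,I)$. By Proposition 3.1, the inclusion applies to $\Gamma^*$ too.

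*The share mechanism has no other outcomes.* On the compact space $\Delta(H)\times A\times[0,1]$, define
$$\Psi(q,a,v)=\sum_i\sum_{e_i}\Big(\Big|\sum_{e_{-i}}q(e)(u_a(e)-v)\Big|+\max_b\sum_{e_{-i}}q(e)(u_b(e)-u_a(e))\Big).$$
This function is continuous and nonnegative. It vanishes exactly when $q$ is a deadlock at $(a,v)$.

Consider an $\eta$-equilibrium of $\Gamma^*$ in an extension of $I$. Let $q_m$ be the conditional law of $e$ given $m$. Define $y_i$ and $y_i^*$ in the extension, so that they condition on the additional signal as well as on $(e_i,m)$. Jensen's inequality, applied to the absolute value and to the maximum, together with Lemma 3.2 gives
$$\mathbb E\big[\Psi(q_m,a(m),v(m))\big]\le\sum_i\mathbb E\big[|y_i-v(m)|+y_i^*-y_i\big]\le n\Big(\sqrt{\eta/\beta}+\eta/\beta\Big).$$

Take a sequence of such equilibria with $\eta_t\to0$ whose outcomes converge. Along a subsequence, the laws of $(q_m,a(m),v(m))$ converge weakly. By the last display, the limit is concentrated on deadlocks. The joint distribution of evidence and action is $\mathbb E[q_m\otimes\delta_{a(m)}]$. Its limit is therefore the mean of a probability measure on the compact set $\{q\otimes\delta_a:\Psi(q,a,v)=0\text{ for some }v\}$. In finite dimensions, such a mean lies in the convex hull of the set. Its marginal on $H$ is $Q$, so it belongs to $\mathcal D(I)$. ∎

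### D.2 Proof of Corollary 6.2

The set $\mathcal D(I)$ is compact. It is nonempty because every point mass is a deadlock at an optimal action. A deadlock at $(a,v)$ yields expected utility $v$. The formula now follows from Theorem 6.1.

If every deadlock supported in $\operatorname{supp}Q$ has an action that is optimal throughout its support, then every outcome in $\mathcal D(I)$ has zero regret.

Conversely, suppose that some such deadlock $q$ at $(a,v)$ puts positive probability on a profile where $a$ is suboptimal. For small $\theta>0$, the vector $Q-\theta q$ is nonnegative. Split it into point masses, each with an optimal action. Together with $\theta\,q\otimes\delta_a$, these form an outcome in $\mathcal D(I)$ with positive regret. ∎
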